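# Overlap in a Linear Representation Suffices for Domain Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bounds for learned representations in unsupervised domain adaptation contain an unobservable term that depends on the representation, so minimizing the other terms guarantees nothing. We remove this term for linear representations of log-concave sources, with no assumption on the prediction function. Suppose the label is determined by some $k$-dimensional linear representation in which the source covers the target. Then every classifier with source risk $R_s$, built on any $k$-dimensional linear representation with such coverage, has target risk $O(R_s^{2/3})$, up to a tail term. The domains may be disjoint, and the bound has no explicit dependence on the input dimension. The exponent $2/3$ is optimal, and $n^{-2/3}$ is the minimax rate in the number of source labels, up to a logarithm. The optimal exponent is $1/2$ for squared loss, and both exponents become $1$ for Gaussian sources. We also show that neither convexity of the source support nor linearity of the representation can be dropped.

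## 1 Introduction

A risk score fitted at one hospital is used at another, and a controller tuned in a simulator is run on hardware. In such problems the labeled *source* data rarely cover the *target* inputs. A common response is to search for a representation in which the two domains look alike, and to fit the predictor there (Long et al., 2015; Ganin et al., 2016).

Johansson, Sontag and Ranganath (2019) showed that the usual justification for this is incomplete. They argued that a representation needs only overlap between the domains, and they proved a bound of that form. Their bound also contains a term $\eta$, the excess information that the representation loses on the target, which cannot be estimated. In a two-variable example, $\eta$ is as large as possible for a representation that is invariant and perfect on the source, although another invariant representation determines the label. They left open when methods of this kind are consistent.

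We answer this question for linear representations followed by arbitrary prediction functions. This setting includes variable selection, multi-index models, and networks with a linear bottleneck on top of fixed features.

First, we identify the obstructions. The counterexample above is an instance of a general failure caused by non-convex source support. A single quadratic feature causes failure even on a rectangle.

Second, we show that for log-concave sources and linear representations, nothing else goes wrong. If some $k$-dimensional representation with overlap determines the label, then for every $k$-dimensional representation $\phi$ and every classifier $f$,

$$
R_t(f\circ\phi)\;\le\; C\,W\big(kL\,R_s(f\circ\phi)\big)^{2/3}+D_W(\phi)+\tau .
$$

Here $D_W(\phi)$ is the target mass in excess of $W$ times the source in the learned representation. The term $\tau$ is the tail mass beyond radius $L$ in $2k$-dimensional projections. No term involves target labels. The learned representation need not be close to the true one, and the two need not overlap jointly.

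Finally, we give finite-sample guarantees. With $n$ source labels, a known representation permits target risk of order $1/n$. When the representation must be learned, the optimal order is $n^{-2/3}$, up to logarithms.

## 2 Background

Features $X\in\mathbb R^d$ and labels $Y\in[0,1]$ have law $p_s$ in the source domain and $p_t$ in the target domain. The target need not have a density, and its labels are never observed. A hypothesis is a composition $h=f\circ\phi$ of a representation $Z=\phi(X)$ and a measurable prediction function $f$. The risks $R_s(h)$ and $R_t(h)$ use the zero-one loss unless stated otherwise. For two hypotheses $h,h^*$ we write

$$
\mathcal E_{s,q}=\mathbb E_{p_s}|h-h^*|^q,\qquad \mathcal E_{t,q}=\mathbb E_{p_t}|h-h^*|^q .
$$

The letters $C$ and $c$ denote positive absolute constants.

### 2.1 Bounds for a learned representation

Applied in representation space, the bound of Ben-David et al. (2010) contains the joint risk $\lambda_\phi=\inf_f[R_s(f\circ\phi)+R_t(f\circ\phi)]$. For a loss $\ell$ with values in $[0,1]$, Johansson et al. (2019) prove

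$$
R_t(f\circ\phi)\le \mathbb E_{p_s}\big[w(Z)\,\ell(f(Z),Y)\big]+\int_{p_s(z)<\epsilon}\big(p_t(z)-p_s(z)\big)_+dz+\eta , \tag{1}
$$

where $w=p_t/p_s$ on $\{p_s\ge\epsilon\}$, $w=1$ elsewhere, and

$$
\eta=R_t(f\circ\phi)-\mathbb E_{p_t(z)p_s(y\mid z)}\,\ell(f(z),y).
$$

Both $\lambda_\phi$ and $\eta$ may grow while $\phi$ is trained to reduce the observable terms. We measure overlap by the following standard divergence.

**Definition 1.** For $W\ge1$, the *overlap deficit* of $\phi$ is

$$
D_W(\phi)=\sup_S\,\big[p_t(\phi(X)\in S)-W\,p_s(\phi(X)\in S)\big].
$$

The deficit vanishes exactly when the density ratio of $Z$ is at most $W$. Domain invariance is the case $D_1(\phi)=0$. If $W\ge\sup w$, the deficit is at most the middle term of (1).

### 2.2 Linear representations

**Assumption 1 (Log-concave source).** The source features have a log-concave density, with mean zero and identity covariance.

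The normalization is an affine change of coordinates. Examples include Gaussians, truncated Gaussians, products of exponentials, and the uniform distribution on any convex body.

Let $\mathcal G_k$ be the set of maps $x\mapsto Bx$, where $B$ has between $1$ and $k$ orthonormal rows. Since $f$ is arbitrary, this covers every nonzero linear map of rank at most $k$.

**Assumption 2 (Sufficient representation with overlap).** There are $\phi^*\in\mathcal G_k$ and $f^*$ such that $D_W(\phi^*)=0$ and $\mathbb E[Y\mid X]=f^*(\phi^*(X))$ in both domains.

For $W=1$ this is Assumption 3 of Johansson et al. (2019). Some overlap in $\phi^*$ is needed even when $\phi^*$ is known, since $f^*$ can be changed freely on a source-null set.

**Definition 2.** For $L\ge1$, the *tail mass* is

$$
\tau=\sup_\Pi\,\big[p_t(|\Pi X|>L)+4W\,p_s(|\Pi X|>L)\big],
$$

where $\Pi$ ranges over orthogonal projections of rank at most $2k$.

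We always have $\tau\to0$ as $L\to\infty$. Under Assumption 1, $p_s(|\Pi X|>L)\le e^{1-L/\sqrt{2k}}$ (Lovász and Vempala, 2007, Lemma 5.17). Thus $L$ mainly measures how far the target lies from the source, in source standard deviations.

## 3 Related work

Zhao et al. (2019) also showed that invariance and low source risk do not imply low target risk. Wu et al. (2019) replaced invariance by a bounded density ratio, as in Definition 1, and gave guarantees under cluster assumptions. Wang and Rudin (2017) optimized a linear representation for prediction and overlap, and observed the bias that this can introduce. Gulrajani and Hashimoto (2022) and Timilsina et al. (2024) identify linear maps from exact distribution matching under asymmetry or variability conditions. We need no such conditions, and we do not identify the representation.

Two results are closest to ours. Aaronson, Lee and Li (2026) prove transfer for functions of a low-dimensional subspace, for any source, when the domains overlap on the *joint span* of the learned and true subspaces. This condition is fragile. Take a source uniform on $[0,1]^2$, a target uniform on $[0,1]\times[2,3]$, and representations $\phi^*=x_1$ and $\phi=x_1+\theta x_2$. For every $\theta\neq0$ the domains are disjoint on the joint span, whereas $D_1(\phi)=O(|\theta|)$.

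Dong and Ma (2023) bound the ratio of target to source error for sums $f_1(X_1)+f_2(X_2)$ under matching marginals and Gaussian assumptions. Applied to $(\phi^*(X),\phi(X))$, their factor is of order $\theta^{-2}$, where $\theta$ is the smallest angle between the two subspaces. It therefore diverges as the learner approaches the truth. Our bounds are uniform in the angles and hold for all log-concave sources.

Other guarantees without overlap restrict the prediction function, for example to polynomials (Kalavasis et al., 2024) or to geometric concept classes (Chandrasekaran et al., 2024). In the terminology of Hanneke and Kpotufe (2019), we derive a transfer exponent of $3/2$ where one is usually assumed.

The zero-error case of our results is essentially the fact that sufficient subspaces can be intersected on a convex support (Cook, 1998). Peters (2015) studies how disconnected supports break this property. Our contribution is the sharp quantitative form.

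The proof combines comparison along paths (Diaconis and Saloff-Coste, 1993) with displacement interpolation (McCann, 1997). Transport arguments have also been used to analyze coordinate moves in Gibbs samplers (Ascolani et al., 2024; Fernandez, 2026).

## 4 Limits of overlap as a learning criterion

We first describe what a positive result has to exclude.

### 4.1 Non-convex supports and nonlinear features

**Example 1 (Johansson et al., 2019).** The source is uniform on the upper-left and lower-right quadrants of $[-1,1]^2$, and the target is uniform on the other two. Each coordinate is invariant. The classifiers $\mathbf 1[x_2>0]$ and $\mathbf 1[x_1<0]$ agree on the source and are opposite on the target.

The symmetry of this example is incidental. Once there is one bounded nuisance coordinate, convexity is the deciding property.

**Theorem 1.** *Let the source density be positive almost everywhere on a set $\mathcal K$, the closure of an open set, and zero elsewhere.*

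*(a) Suppose $\mathcal K$ is convex. Let $\phi,\phi^*$ be linear representations whose target laws are absolutely continuous with respect to their source laws. If $f\circ\phi=f^*\circ\phi^*$ almost surely on the source, then the same holds on the target.*

*(b) Suppose $\mathcal K=K\times[0,1]$ is not convex. Then this conclusion fails for some target and two exactly invariant linear representations.*

The proof is in Appendix A.5. Linearity cannot be dropped either.

**Example 2 (One quadratic feature).** Let the source be uniform on $[-1,1]\times[-\frac12,\frac12]$, and let the target be its image under $(x_1,x_2)\mapsto(x_1,x_2-2x_1)$. Let $Y=\mathbf 1[x_1>\frac12]$. Both $\phi^*(x)=x_1$ and $\phi(x)=(x_1^2,\,x_1+x_2)$ are invariant, the latter by the symmetry $x_1\mapsto-x_1$. With $f(z)=\mathbf 1[z_1>\frac14,\ z_2>0]$ we have $R_s(f\circ\phi)=0$. On the target, $f\circ\phi=\mathbf 1[x_1<-\frac12]$, so $R_t(f\circ\phi)=\frac12$.

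### 4.2 The cost of corners

Even on a convex support, target risk need not be proportional to source risk.

**Example 3 (A corner).** Let the source be uniform on the triangle $\{0\le x_2\le x_1\le1\}$. Fix $W,L\ge1$ and $0<b\le\frac12$ with $Wb^2\le1$. Set $\theta=b/L$, $\phi^*(x)=x_1$ and $\phi(x)=x_1+\theta x_2$. The corner $\{x_1\le b\}$ has source mass $b^2$.

With probability $1-Wb^2$, a target point is drawn from the source outside the corner. Otherwise we draw $x',x''$ independently from the source inside the corner, and output the point $x$ with $\phi^*(x)=\phi^*(x')$ and $\phi(x)=\phi(x'')$.

Both deficits $D_W$ vanish, and $|x_2|\le2L$ on the target. After normalization, the tail mass therefore vanishes at radius $CL$.

**Proposition 1.** *In Example 3, for each $q\in[1,2]$, there are prediction functions with values in $[0,1]$ such that*

$$
\mathcal E_{s,q}\le b^{q+2}/L^q,\qquad \mathcal E_{t,q}\ge cWb^2\ge cW\big(L^q\mathcal E_{s,q}\big)^{2/(q+2)} .
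$$

*For $q=1$ they may be taken to be thresholds.*

*Moreover, let $n\ge16W^2L^2$, and consider learners that know both feature distributions and receive $n$ labeled source samples. For suitable $b$ and a class of two hypotheses, every learner has worst-case expected target risk at least $cW(L/n)^{2/3}$ in noiseless classification. In regression with Bernoulli labels, its worst-case expected error $\mathcal E_{t,2}$ is at least $cWL/\sqrt n$.*

The proof is in Appendix A.6. We show next that no log-concave source, in any dimension, has a worse exponent than this triangle.

## 5 A bound without target information loss

Fix $\phi^*,\phi\in\mathcal G_k$. Let $H$ be the sum of their row spaces, $r=\dim H\le2k$, and $\Pi$ the orthogonal projection onto $H$. Let $\mu$ be the source density of $\Pi X$. Let $E$ and $F$ be the kernels of $\phi^*$ and $\phi$ within $H$, so that $E\cap F=\{0\}$. Then $h^*=f^*\circ\phi^*$ is constant along $E$, and $h=f\circ\phi$ is constant along $F$.

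The loss in Example 3 occurs where the source has little room to vary in a discarded direction. The next definition captures this.

**Definition 3.** For $\rho>0$, let $\mu^E_\rho(y)=\inf\{\mu(y+e):e\in E,\ |e|\le\rho\}$. For $u\in H$ orthogonal to $E$, put

$$
\bar\mu(u)=\int_E\mu(u+e)\,de,\qquad \bar\mu_\rho(u)=\int_E\mu^E_\rho(u+e)\,de .
$$

The fiber $u+E$ is *thin* if $\bar\mu_\rho(u)<\bar\mu(u)/2$. Thin fibers of $F$ are defined in the same way.

Note that $\bar\mu$ is the source density in representation space. A boundary layer of width $\rho$ can have mass of order $\rho$, but thin fibers are quadratically rare. This is the origin of the exponent $2/3$.

**Lemma 1.** *Under Assumption 1, let $0<\varepsilon\le1$ and $\rho=\varepsilon/(900r)$. The thin fibers of $E$ have source mass at most $\varepsilon^2$, and each satisfies $\bar\mu(u)<\varepsilon\sup\bar\mu$. A Gaussian source has no thin fibers. The same holds for $F$.*

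Away from thin fibers, the target behaves as if it had a bounded density ratio, even when it is disjoint from the source.

**Theorem 2.** *Under Assumption 1, let $\phi,\phi^*\in\mathcal G_k$, $W,L\ge1$ and $0<\varepsilon\le1$. There is a measure $\nu\le p_t(X)$ with*

$$
1-\nu(\mathbb R^d)\le D_W(\phi)+D_W(\phi^*)+\tau+2W\varepsilon^2
$$

*such that, for all measurable real functions $f,f^*$ and all $q\ge1$,*

$$
\int|h-h^*|^q\,d\nu\;\le\;16\,W\Big(\frac{CkL}{\varepsilon}\Big)^q\,\mathcal E_{s,q}. \tag{2}
$$

*The term $2W\varepsilon^2$ can be omitted if the source is Gaussian. It can also be omitted if, in both representations, $p_s(Z)\ge\varepsilon\sup_z p_s(z)$ almost surely on the target.*

*Proof sketch.* Slide a target point $x$ along $E$ to a source point $y$, and along $F$ to a source point $y'$. Then $h^*(x)-h(x)=h^*(y)-h(y')$. The displacement from $y$ to $y'$ is a vector in $E$ plus a vector in $F$. Each has length at most $2L$, whatever the angles between $E$ and $F$.

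Join the endpoints by a staircase of short steps, alternately along $E$ and $F$. Each step preserves one of the two hypotheses. Disagreement between the endpoints thus forces disagreement at a vertex of the staircase.

The vertices must not concentrate where the source has little mass. To ensure this, we fix level sets of $h^*$ and $h$ and re-pair the endpoints by optimal transport. Log-concavity then bounds the density of each vertex by $4W\mu$. The full proof is in Appendices A.2–A.4. ∎

Optimizing $\varepsilon$ gives our main result.

**Theorem 3.** *Under Assumption 1, for every target, all $\phi,\phi^*\in\mathcal G_k$, all $f,f^*$ with values in $[0,1]$, all $W,L\ge1$ and all $q\in[1,2]$,*

$$
\mathcal E_{t,q}\;\le\; CW\big((kL)^q\,\mathcal E_{s,q}\big)^{2/(q+2)}+D_W(\phi)+D_W(\phi^*)+\tau . \tag{3}
$$

*For a Gaussian source, the first term may be replaced by $CW(kL)^q\mathcal E_{s,q}$.*

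*Proof.* On the mass missing from $\nu$, bound $|h-h^*|$ by $1$. Choose $\varepsilon^{q+2}=(kL)^q\mathcal E_{s,q}$. If this exceeds $1$, the claim is trivial. If it is $0$, let $\varepsilon\to0$. For a Gaussian source take $\varepsilon=1$. ∎

By Proposition 1, the first term of (3) is optimal in $\mathcal E_{s,q}$, $W$ and $L$ simultaneously, already for $k=1$. We can now control both unobservable terms of Section 2.1.

**Corollary 1.** *Under Assumption 1, let the labels be binary and let $\phi\in\mathcal G_k$.*

*(a) Put $O(\phi,f)=CW(kL\,R_s(f\circ\phi))^{2/3}+D_W(\phi)$. Every classifier $f$ satisfies*

$$
R_t(f\circ\phi)\le \underbrace{O(\phi,f)+\tau}_{\text{observable}}+\underbrace{\inf_{\phi'\in\mathcal G_k,\,f'}\big[R_t(f'\circ\phi')+O(\phi',f')\big]}_{\text{independent of }\phi\text{ and }f}.
$$

*The last term is $0$ under Assumption 2 with noiseless labels.*

*(b) Under Assumption 2, let $\iota_s(\phi)=\mathbb E_{p_s}\big|p_s(Y=1\mid X)-p_s(Y=1\mid\phi(X))\big|$ be the information lost on the source. For every $f$ and every loss with values in $[0,1]$,*

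$$
|\eta|\le CW\big(kL\,\iota_s(\phi)\big)^{2/3}+D_W(\phi)+\tau .
$$

*Proof.* (a) Apply (3) with $q=1$ and $h^*=f'\circ\phi'$. Use $R_t(h)\le R_t(h^*)+\mathcal E_{t,1}$, the bound $\mathcal E_{s,1}\le R_s(h)+R_s(h^*)$, and subadditivity of $a\mapsto a^{2/3}$.

(b) Let $g(z)\in[0,1]$ be any version of $p_s(Y=1\mid z)$. Then

$$
\eta=\mathbb E_{p_t}\big[(h^*(X)-g(Z))\,\big(\ell(f(Z),1)-\ell(f(Z),0)\big)\big].
$$

Hence $|\eta|\le\mathbb E_{p_t}|h^*-g\circ\phi|$, and (3) applies with $q=1$. ∎

Part (a) shows that training $\phi$ on source risk and overlap does minimize an upper bound on target risk. It requires neither covariate shift nor a correctly specified model.

**Remark 1.** The measure $\nu$ does not depend on $f$ or $f^*$. Summing (2) over class indicators therefore extends part (a) to any finite label set, with the same constants.

### 5.1 Adding smoothness of the prediction function

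Many algorithms penalize a transport distance, which does not control $D_W$. For Lipschitz prediction functions, overlap at a finite resolution is enough.

**Definition 4.** Let $D_{W,\sigma}(\phi)$ be the infimum of $1-\Pr(A)$ over joint distributions of $X\sim p_t$, a random point $Z'$ and an event $A$ such that

$$
|\phi(X)-Z'|\le\sigma\ \text{ on }A,\qquad \Pr(A,\ Z'\in S)\le W\,p_s(\phi(X)\in S)\ \text{ for all }S .
$$

We have $D_{W,\sigma}\le D_W$. By Markov's inequality, $\sigma D_{W,\sigma}(\phi)$ is at most the 1-Wasserstein distance between $p_s(Z)$ and $p_t(Z)$.

**Theorem 4.** *In Theorem 3, let $f$ and $f^*$ be $\Lambda$-Lipschitz, and let $0<\sigma\le1/(1000k^2)$. Then*

$$
\mathcal E_{t,q}\le C\Big[W\big((kL)^q\mathcal E_{s,q}\big)^{2/(q+2)}+(\Lambda kL\sigma)^q+\tau\Big]+D_{W,\sigma}(\phi)+D_{W,\sigma}(\phi^*).
$$

The proof is in Appendix A.7. Under Assumptions 1 and 2, with a fixed Lipschitz constant, target error therefore tends to zero whenever source error and the Wasserstein penalty both do.

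## 6 Finite-sample results

Let Assumptions 1 and 2 hold. Let $\mathcal H$ be a set of pairs $(\phi,f)$ containing $(\phi^*,f^*)$, with $\phi\in\mathcal G_k$ and $f$ taking values in $[0,1]$. Suppose the functions $f\circ\phi$ have pseudo-dimension at most $v$, where $v\ge1$. We adopt the usual conventions on measurability and existence of minimizers.

The learner minimizes squared loss on $n\ge2$ labeled source samples, subject to an overlap constraint. If the feature distributions are known, the constraint is $D_W(\phi)=0$.

Otherwise the learner draws $m$ further unlabeled samples from each domain. For $\sigma$ as in Theorem 4, it cuts $[-L,L]^k$ into $J=\lceil2L\sqrt k/\sigma\rceil^k$ equal cubes. Representations of lower rank are padded with zeros. The constraint is

$$
\sum_{\text{cubes }S}\big(\hat p_t(\phi(X)\in S)-4W\hat p_s(\phi(X)\in S)\big)_+\le3Wa,\qquad a=C_1\frac{J+dk\log(2mJ)}{m}, \tag{4}
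$$

where $C_1$ is a large absolute constant. If no pair is feasible, the learner returns any pair.

**Theorem 5.** *(a) With known feature distributions, the learned hypothesis $\hat h$ satisfies*

$$
\mathbb E\,\mathcal E_{t,2}\le CWkL\sqrt{\frac{v\log n}{n}}+\tau .
$$

*If the hypotheses are binary and the labels noiseless, then*

$$
\mathbb E\,R_t(\hat h)\le CW\Big(\frac{kL\,v\log n}{n}\Big)^{2/3}+\tau .
$$

*(b) With constraint (4) and $\Lambda$-Lipschitz prediction functions,*

$$
\mathbb E\,\mathcal E_{t,2}\le C\Big[WkL\sqrt{\frac{v\log n}{n}}+(\Lambda kL\sigma)^2+Wa+\tau\Big].
$$

The proof is in Appendix A.8. By Proposition 1, the dependence on $n$, $W$ and $L$ in part (a) is optimal up to $\log n$. If $\phi^*$ were known, a change of measure would give the rate $Wv\log n/n$. Learning the representation thus changes the minimax exponent, even when there are only two candidates.

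## 7 Discussion

For linear representations of log-concave sources, low source risk and overlap give a consistent criterion for domain adaptation. This needs only the existence of one sufficient representation with overlap. The information lost on the target is then bounded by a sharp power of the information lost on the source.

Johansson et al. (2019) suggested controlling $\eta$ by keeping the representation nearly invertible. In our setting this is unnecessary. The bounds involve neither a reconstruction error nor the number of discarded dimensions. The exponent deteriorates only on thin fibers, where the source varies too little in a discarded direction to show whether that direction matters.

Several questions remain. We do not claim that the dependence on $k$ is optimal, and we give no efficient algorithm for the constrained minimization. The unlabeled sample size in Theorem 5(b) is exponential in $k$. Finally, Example 2 shows that any extension to learned nonlinear representations needs an assumption beyond overlap and convexity.

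## A Proofs

### A.1 Standard facts

Marginals of log-concave densities are log-concave. Hence $\mu$ is log-concave on $H\cong\mathbb R^r$, with mean zero and identity covariance. We use its upper semicontinuous version.

**Fact 1** (Lovász and Vempala, 2007, Theorem 5.14). Such a density satisfies $\mu(w)\ge e^{-5r}\sup\mu$ for $|w|\le1/9$.

By log-concavity, for $0<\kappa<1$, $y\in H$ and $|w|\le\kappa/9$,

$$
\mu\big((1-\kappa)y+w\big)\ge\mu(y)^{1-\kappa}\mu(w/\kappa)^{\kappa}\ge e^{-5r\kappa}\mu(y). \tag{5}
$$

**Fact 2** (Schneider, 2014). Let $K$ be a convex body with surface area $S(K)$, and let $B$ be the unit ball. Then

$$
\operatorname{vol}(K+RB)\ge R\,S(K),\qquad \operatorname{vol}K-\operatorname{vol}\{y:y+\rho B\subseteq K\}\le\rho\,S(K).
$$

**Fact 3** (Brenier, 1991; McCann, 1997). Let $\alpha,\beta$ be compactly supported densities of equal positive mass on a Euclidean space. A coupling that minimizes mean squared distance is induced by a map $T$. On a set of full $\alpha$-measure, $T$ is injective, monotone and differentiable. On that set, $\nabla T$ is symmetric positive semidefinite and

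$$
0<\alpha(y)=\beta(Ty)\det\nabla T(y).
$$

**Fact 4** (Area formula; Federer, 1969, 3.1.8 and 3.2.5). If a map $z$ is injective and differentiable on a measurable set $\Sigma$, then $\int_\Sigma g(z(y))\,|\det\nabla z(y)|\,dy\le\int g$ for every measurable $g\ge0$.

### A.2 Proof of Lemma 1

Let $j=\dim E$. If $j=0$, no fiber is thin, so assume $j\ge1$.

*Step 1: thin fibers have low density.* Put $\kappa=1/(2r)$ and $R=\kappa/9$, so that $R/\rho=50/\varepsilon$. Let

$$
\mu^+(y)=\sup\{\mu(y+e):e\in E,\ |e|\le R\}.
$$

Applying (5) to $y+e$, with $w=-(1-\kappa)e$, gives $\mu((1-\kappa)y)\ge e^{-5/2}\mu^+(y)$.

Integrate this over $y\in u+E$, using $(1-\kappa)^j\ge\frac12$. Then apply Fact 2 to the superlevel sets of $\mu$ on this fiber. We obtain

$$
\bar\mu((1-\kappa)u)\ge\tfrac12e^{-5/2}\int_E\mu^+(u+e)\,de\ge\frac{25e^{-5/2}}{\varepsilon}\big(\bar\mu(u)-\bar\mu_\rho(u)\big).
$$

Since $e^{5/2}<12.5$, every thin fiber satisfies $\bar\mu(u)<\varepsilon\bar\mu((1-\kappa)u)$. This proves the density claim. Define

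$$
\omega(u)=\min\{\bar\mu(u),\ \varepsilon\bar\mu((1-\kappa)u)\}.
$$

Then $\omega=\bar\mu$ on thin fibers, and $\int\omega\le\varepsilon(1-\kappa)^{-(r-j)}\le2\varepsilon$.

*Step 2: thin fibers carry a small part of $\omega$.* Put $\kappa'=9\rho=\varepsilon/(100r)$ and $\gamma=(1-\kappa')^je^{-5r\kappa'}$. By (5), $\mu^E_\rho((1-\kappa')y)\ge e^{-5r\kappa'}\mu(y)$. Integrating over a fiber gives, for all $u$,

$$
\bar\mu(u)\ge\bar\mu_\rho(u)\ge\gamma\,\bar\mu\big(u/(1-\kappa')\big).
$$

Both functions in the minimum defining $\omega$ therefore satisfy $g(u)\ge\gamma g(u/(1-\kappa'))$. Hence

$$
\omega(u)-\gamma\,\omega\big(u/(1-\kappa')\big)\ge0\quad\text{for all }u.
$$

On a thin fiber, this difference is at least $\bar\mu(u)-\bar\mu_\rho(u)>\bar\mu(u)/2$. Integrating in $u$ bounds the mass of the thin fibers by

$$
2\big(1-(1-\kappa')^re^{-5r\kappa'}\big)\int\omega\le12r\kappa'\cdot2\varepsilon\le\varepsilon^2 .
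$$

*Step 3: Gaussian sources.* Here $\mu^E_\rho(u+e)=\mu(u+e)\exp(-\rho|e|-\rho^2/2)$. Jensen's inequality gives $\bar\mu_\rho/\bar\mu\ge\exp(-\rho\sqrt j-\rho^2/2)\ge\frac12$. ∎

### A.3 The staircase lemma

**Lemma 2.** *Let $\Gamma$ be a compactly supported finite measure on pairs $(y,y')\in H\times H$ such that $y'-y=e+e'$, with $e\in E$, $e'\in F$ and $|e|,|e'|\le2L$. Suppose its marginals have densities at most $2W\mu^E_\rho$ and $2W\mu^F_\rho$, respectively. Let $N\ge\max\{2r,4L/\rho\}$ be an integer, and put $M=2N-1$. Then, for all $q\ge1$,*

$$
\int|h^*(y)-h(y')|^q\,d\Gamma\le16WM^q\int|h^*-h|^q\,d\mu .
$$

*Proof.* If $E=F=\{0\}$, then $y=y'$ and the claim is immediate. Otherwise, fix $a\in\mathbb R$ and $b\ge0$. Put $a_i=a+b(1-i/M)$ for $0\le i\le M$, and for $1\le i\le M$ put

$$
\Omega_i=\{z:\ \min(h^*(z),h(z))\le a_i,\ \ \max(h^*(z),h(z))>a_{i-1}\}.
$$

We first prove

$$
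\Gamma\big(h^*(y)>a+b,\ h(y')\le a\big)\le8W\sum_{i=1}^M\mu(\Omega_i). \tag{6}
$$

*Step 1: re-pairing the endpoints.* Restrict $\Gamma$ to the event in (6). The points $y$ and $y'$ lie in the same coset of $E+F$. By disintegration and Fubini's theorem, it suffices to prove (6) on almost every coset, with $\mu$ restricted to that coset and left unnormalized.

On such a coset, the marginals are densities $\alpha\le2W\mu^E_\rho$ and $\beta\le2W\mu^F_\rho$ of equal mass, which we may assume is positive. Moreover, $h^*>a_0$ holds $\alpha$-almost everywhere, and $h\le a_M$ holds $\beta$-almost everywhere.

Give $E\oplus F$ the inner product that is unchanged on each summand and makes the two orthogonal. This rescales Lebesgue measure by a constant, which does not affect Facts 3 and 4. In the new norm, $\Gamma$ couples $\alpha$ and $\beta$ at squared distance at most $8L^2$.

Let $T$ be the map of Fact 3, and write $Ty-y=\Delta_E+\Delta_F$. By optimality and Markov's inequality, $|\Delta_E|,|\Delta_F|\le4L$ on a set $\Sigma$ that carries at least half the mass of $\alpha$. After removing a null set, all the almost-everywhere statements above hold at $y$ and $Ty$ for every $y\in\Sigma$.

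*Step 2: each staircase meets a disagreement.* For $0\le i\le2N$, define

$$
z_i(y)=y+\pi_E\Delta_E+\pi_F\Delta_F,\qquad \pi_E=\frac{\lceil i/2\rceil}{N},\quad\pi_F=\frac{\lfloor i/2\rfloor}{N}.
$$

For $0\le i\le M$, let $v_i=h^*(z_i)$ if $i$ is even, and $v_i=h(z_i)$ if $i$ is odd.

The step from $z_{i-1}$ to $z_i$ lies in $E$ for odd $i$ and in $F$ for even $i$. Hence $v_{i-1}$ and $v_i$ are $h^*(z_i)$ and $h(z_i)$ in some order. Also, $v_0=h^*(y)>a_0$ and $v_M=h(Ty)\le a_M$. At the first index with $v_i\le a_i$, we therefore have $z_i(y)\in\Omega_i$.

*Step 3: each $z_i$ with $1\le i\le M$ is injective on $\Sigma$.* Suppose $z_i(y_1)=z_i(y_2)$. Put $w=y_1-y_2$ and $w'=Ty_1-Ty_2$. Then

$$
(1-\pi_E)w_E+\pi_Ew'_E=0,\qquad(1-\pi_F)w_F+\pi_Fw'_F=0 .
$$

Thus $\langle w_E,w'_E\rangle\le0$ and $\langle w_F,w'_F\rangle\le0$. By monotonicity of $T$, both are zero. In a summand whose coefficient lies in $(0,1)$, the components of $w$ and $w'$ must then vanish.

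This settles $1<i<M$. For $i=1$, the remaining equation gives $w_F=0$, so $w=0$. For $i=M$, it gives $w'_E=0$, so $w'=0$, and we use the injectivity of $T$.

*Step 4: each vertex has bounded density.* Fix $1\le i\le M$. Put $\delta=\pi_E-\pi_F\in\{0,1/N\}$ and $\theta=\pi_F/(1-\delta)\in[0,1]$. Then

$$
z_i=(1-\theta)(y+\delta\Delta_E)+\theta(Ty-\delta\Delta_F).
$$

Both $\delta\Delta_E$ and $\delta\Delta_F$ have norm at most $\rho$. By log-concavity,

$$
2W\mu(z_i)\ge\alpha(y)^{1-\theta}\beta(Ty)^\theta=\alpha(y)\,(\det\nabla T)^{-\theta}. \tag{7}
$$

In an orthonormal basis adapted to $E\oplus F$, we have $\nabla z_i=(I-A)+A\nabla T$, where $A$ is diagonal with entries $\pi_E$ and $\pi_F$. For nonnegative diagonal matrices $A'$ and $A$,

$$
\det(A'+A\nabla T)=\sum_{S}\det(\nabla T)_{S,S}\prod_{l\in S}A_{ll}\prod_{l\notin S}A'_{ll},
$$

where $S$ ranges over subsets of the coordinates. The principal minors of $\nabla T$ are nonnegative. This expression is therefore nondecreasing in each diagonal entry of $A'$ and $A$.

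The diagonal entries of $I-A$ are at least $(1-\delta)(1-\theta)$, and those of $A$ are at least $(1-\delta)\theta$. Using $N\ge2r$ and the AM–GM inequality on eigenvalues, we get

$$
\det\nabla z_i\ge(1-\delta)^r\det\big((1-\theta)I+\theta\nabla T\big)\ge\tfrac12(\det\nabla T)^\theta .
$$

Together with (7), this gives $\alpha(y)\le4W\mu(z_i(y))\det\nabla z_i(y)$ on $\Sigma$. By Step 3 and Fact 4,

$$
\alpha\{y\in\Sigma:z_i(y)\in\Omega_i\}\le4W\mu(\Omega_i).
$$

By Step 2 these sets cover $\Sigma$, which carries at least half the mass of $\alpha$. This proves (6).

*Step 5: integrating over levels.* The left side of (6) integrates over $a\in\mathbb R$ to $\int(h^*(y)-h(y')-b)_+\,d\Gamma$. Each $\mu(\Omega_i)$ integrates to $\int(|h^*-h|-b/M)_+\,d\mu$. Adding the same inequality for $(-h^*,-h)$ yields

$$
\int\big(|h^*(y)-h(y')|-b\big)_+d\Gamma\le16W\int\big(M|h^*-h|-b\big)_+d\mu .
$$

For $q=1$, take $b=0$. For $q>1$, use $x^q=q(q-1)\int_0^\infty(x-b)_+b^{q-2}\,db$. ∎

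### A.4 Proof of Theorem 2

Let $\rho=\varepsilon/(900r)$. We first treat a measure with exact overlap.

**Claim.** *Let $\nu_0$ be a finite measure concentrated on $\{|\Pi x|\le L\}$. Suppose its images under $\phi$ and $\phi^*$ are at most $W$ times those of the source. Then some $\nu\le\nu_0$ satisfies (2) and misses mass at most $2W\varepsilon^2+4Wp_s(|\Pi X|>L)$.*

Remove the points $x$ for which $\Pi x+E$ or $\Pi x+F$ is thin. By Lemma 1, this removes mass at most $2W\varepsilon^2$.

For each remaining $x$, draw $y$ on $\Pi x+E$ with density proportional to $\mu^E_\rho$. Independently, draw $y'$ on $\Pi x+F$ with density proportional to $\mu^F_\rho$. Fibers with $\bar\mu=0$ carry no $\nu_0$-mass and can be ignored. On a fiber $u+E$ that is not thin, the resulting density of $y$ is at most

$$
W\bar\mu(u)\,\mu^E_\rho(y)/\bar\mu_\rho(u)\le2W\mu^E_\rho(y).
$$

Likewise, the density of $y'$ is at most $2W\mu_\rho^F$.

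Now remove the triples with $|y|>L$ or $|y'|>L$. This costs mass at most $4Wp_s(|\Pi X|>L)$. Let $\nu$ and $\Gamma$ be the remaining marginals of $x$ and of $(y,y')$.

We have $h^*(x)=h^*(y)$, $h(x)=h(y')$ and

$$
y'-y=(\Pi x-y)+(y'-\Pi x).
$$

The two summands lie in $E$ and $F$, and each has norm at most $2L$. Lemma 2 with $N=\lceil4L/\rho\rceil$ gives (2), since $N\ge2r$ and $M\le15000\,kL/\varepsilon$. This proves the claim.

For the theorem, let $g$ be the density of the measure $\min\{p_t(Z),Wp_s(Z)\}$ with respect to $p_t(Z)$. Then $0\le g\le1$ and $\mathbb E_{p_t}[1-g(Z)]=D_W(\phi)$. Define $g^*$ in the same way for $\phi^*$. Apply the claim to

$$
d\nu_0=g(\phi(x))\,g^*(\phi^*(x))\,\mathbf 1[|\Pi x|\le L]\,dp_t ,
$$

which misses mass at most $D_W(\phi)+D_W(\phi^*)+p_t(|\Pi X|>L)$. In the two special cases of the theorem, Lemma 1 shows that thin fibers carry no $\nu_0$-mass. ∎

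### A.5 Proof of Theorem 1

(a) The statement depends on the source only through its null sets. Replace the source by a standard Gaussian conditioned on $\mathcal K$, which is log-concave, and normalize it. By Theorem 2 with $k=d$,

$$
p_t(h\ne h^*)\le D_W(\phi)+D_W(\phi^*)+\tau+2W\varepsilon^2 .
$$

Let $\varepsilon\to0$ and $L\to\infty$, and then let $W\to\infty$. Both deficits tend to zero by absolute continuity.

(b) The set $K$ is the closure of its interior and is not convex. Hence some segment between two interior points meets the open complement of $K$. Choose affine coordinates $(c,u)$, with $u$ scalar, that place these two points on the $u$-axis on opposite sides of the origin, and place the origin outside $K$. For some $\delta>0$, the box $\{|c|<\delta,\ |u|<\delta\}$ misses $K$.

Write $x=(c,u,a)$, where $a\in[0,1]$ on the source. Define

$$
\phi^*(x)=(c,u),\qquad\phi(x)=(c,u+\delta a),\qquad f=f^*=\mathbf 1[|c|<\delta,\ u>0].
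$$

On the source, $|c|<\delta$ implies $|u|\ge\delta$, so $h=h^*$.

To define the target, draw $c$ from its source law. Given $c$, draw $u$ and $u'$ independently from the conditional source laws of $u$ and $u+\delta a$. Set $a=(u'-u)/\delta$. Both representations are then invariant.

Let $\pi(c)=p_s(u>0\mid c)$. For almost every $c$ near $0$, we have $0<\pi(c)<1$. Therefore

$$
p_t(h\ne h^*)=\mathbb E\big[2\pi(c)(1-\pi(c))\,\mathbf 1[|c|<\delta]\big]>0 .
$$

∎

### A.6 Proof of Proposition 1

Take $f=f^*$ to be the ramp $\min\{1,(1-z/b)_+\}$. On the source, $h$ and $h^*$ vanish outside the corner and differ by at most $\theta$ inside it. Hence $\mathcal E_{s,q}\le\theta^qb^2=b^{q+2}/L^q$.

For the threshold $\mathbf 1[z\le b/2]$, a source disagreement requires $b/(2+2\theta)<x_1\le b/2$. This has probability at most $\theta b^2/2=b^3/(2L)$.

On the target, the event $\{\phi^*\le b/2,\ \phi>3b/4\}$ has probability at least $Wb^2\cdot\frac14\cdot\frac7{16}$. On this event, $|h-h^*|\ge\frac14$ for both choices of $f$. This proves the first claim.

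For classification, use the thresholds with $b=(L/n)^{1/3}$, and let the label be $h(X)$ or $h^*(X)$. With probability at least $(1-\frac1{2n})^n\ge\frac12$, the two labelings agree on the sample. On that event the learner's output has the same law in both problems. Its two target risks sum to at least $p_t(h\ne h^*)\ge cWb^2$.

For regression, use the ramps with $b=(L^2/n)^{1/4}$. Let $Y$ be Bernoulli with mean $\frac14+\frac12h(X)$ or $\frac14+\frac12h^*(X)$. The Kullback–Leibler divergence between the two laws of the sample is at most $\frac43nb^4/L^2=\frac43$. By Pinsker's inequality, their total variation distance is at most $\sqrt{2/3}$. The two regression functions are at squared target distance at least $cWb^2$. Le Cam's two-point bound gives the claim.

In both cases, $n\ge16W^2L^2$ ensures $b\le\frac12$ and $Wb^2\le1$. ∎

### A.7 Proof of Theorem 4

Replace $X$ by $\Pi X$, and identify each representation with the orthogonal projection of $H$ onto its row space. Take couplings as in Definition 4 for $\phi$ and $\phi^*$, with events $A$ and $A^*$, and glue them along $X$. Let $G=A\cap A^*\cap\{|X|\le L\}$.

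Put $\kappa=9(r+1)\sigma$, so that $r\kappa\le0.054$. Let $\xi$ be independent of all other variables and uniform on the ball of radius $r\sigma$ in $H$. Set $\tilde X=(1-\kappa)X+\xi$. On $G$ we have $|\tilde X|\le L$ and $|\tilde X-X|\le29kL\sigma$.

We check that the law of $\tilde X$ on $G$ has exact overlap with constant $4W$. On $A$,

$$
\phi(\tilde X)=(1-\kappa)Z'+\phi(\xi+w),\qquad w=(1-\kappa)(\phi(X)-Z'),\quad|w|\le\sigma .
$$

Let $\xi'$ be uniform on the ball of radius $(r+1)\sigma=\kappa/9$. Conditionally on everything except $\xi$, the law of $\xi+w$ is at most $(1+1/r)^r\le e$ times the law of $\xi'$. Hence the law of $\phi(\tilde X)$ on $G$ is at most $eW$ times the law of $\phi((1-\kappa)X_s+\xi')$, where $X_s\sim\mu$ is independent of $\xi'$.

By (5), the density of $(1-\kappa)X_s+\xi'$ is at most $(1-\kappa)^{-r}e^{5r\kappa}\mu\le1.4\,\mu$. Since $1.4e<4$, overlap holds for $\phi$ with constant $4W$. The argument for $\phi^*$ is identical.

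Apply the claim of Appendix A.4 with $4W$ in place of $W$, and choose $\varepsilon$ as in Theorem 3. This gives

$$
\mathbb E\big[\mathbf 1_G\,|h-h^*|^q(\tilde X)\big]\le CW\big((kL)^q\mathcal E_{s,q}\big)^{2/(q+2)}+4\tau .
$$

On $G$, we have $|h-h^*|(X)\le|h-h^*|(\tilde X)+58\Lambda kL\sigma$. Off $G$, we bound $|h-h^*|$ by $1$. Taking the infimum over the two couplings finishes the proof. ∎

### A.8 Proof of Theorem 5

Consider least squares over a fixed class of $[0,1]$-valued functions that has pseudo-dimension at most $v$ and contains the regression function. It satisfies $\mathbb E\,\mathcal E_{s,2}\le Cv\log n/n$ (Györfi et al., 2002, Theorem 11.5). For binary hypotheses, $\mathcal E_{s,1}=\mathcal E_{s,2}$. Part (a) follows from Theorem 3 and Jensen's inequality.

For part (b), let $\mathcal S$ consist of the preimages of unions of cubes under all $\phi\in\mathcal G_k$. On $2m$ points, each row of $B$ affects the assignment to cubes only through the signs of at most $2m(J+1)$ affine functions on $\mathbb R^d$. Thus $\mathcal S$ has at most $2^J(CmJ)^{dk}$ traces on these points.

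We use the relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, Theorem 5.1). For $C_1$ large enough, they imply that with probability at least $1-1/m$,

$$
\hat p(S)\le2p(S)+a\quad\text{and}\quad p(S)\le2\hat p(S)+a
$$

for all $S\in\mathcal S$ and both domains. The failure event contributes at most $1/m\le a$ to the expected error. Condition on unlabeled samples for which the inequalities hold.

If $S$ is the preimage of a union of cubes under $\phi^*$, then

$$
\hat p_t(S)\le2Wp_s(S)+a\le4W\hat p_s(S)+3Wa .
$$

So $\phi^*$ satisfies (4). Conversely, if $\phi$ satisfies (4) and $S$ is such a preimage under $\phi$, then

$$
p_t(S)\le8W\hat p_s(S)+7Wa\le16Wp_s(S)+15Wa .
$$

In each cube, keep the fraction $\min\{1,16Wp_s/p_t\}$ of the target mass, where $p_s$ and $p_t$ denote the probabilities of that cube. For the mass that is kept, draw $Z'$ from the source law of $Z$ conditioned on the cube. The cubes have diameter at most $\sigma$, and the target mass outside them is at most $\tau$. Therefore

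$$
D_{16W,\sigma}(\phi)\le15Wa+\tau .
$$

The feasible class contains $h^*$ and is independent of the labeled sample. The least squares bound, Theorem 4 with $16W$ in place of $W$, and Jensen's inequality now give part (b). ∎
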